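\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\title{Generalized Linear Bandits Cannot Forget:\\ The Optimal Trade-off Between Memory and Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for the generalized linear bandit either refit a model to all past observations or, like online stochastic gradient descent (SGD), keep a summary whose size does not grow with the horizon $T$. We determine the cost of discarding the history. Let $\kappa\in[1,\infty]$ be the ratio of the largest to the smallest slope of the link function. With $S\le T$ bits of memory, the optimal regret is
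\[
\sqrt{T\cdot\min\big\{\kappa,\;T^{1/3},\;\sqrt{T/S}\big\}},
\]
up to an arbitrarily small power of $T$ and factors polynomial in the dimension $d$ and the number of arms, provided that $S$ suffices to hold a $d\times d$ matrix. Thus, when the link may be nearly flat, $\tilde O(\sqrt T)$ regret is attainable but requires $T^{1-o(1)}$ bits, and every algorithm with at most $T^{1/3}$ bits has regret exponent at least $2/3$. The lower bound is unconditional and allows unlimited computation. It uses two arms, IID contexts and $O(\log T)$ features, and for sigmoid links it holds even with diverse contexts. The matching algorithm combines preconditioned SGD with a replay buffer and allows adversarial contexts.
\end{abstract}

\section{INTRODUCTION}

In a contextual bandit, a player is repeatedly shown $K$ arms, each described by a feature vector in $\R^d$. The player pulls one arm and sees only its reward. The goal is small regret over $T$ rounds against a player who always pulls the best arm. In the generalized linear bandit (GLB) of \citet{filippi}, an arm with features $x$ has mean reward $\mu(x^\top\theta^*)$, where $\mu$ is a known monotone link and $\theta^*$ is unknown.

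The first GLB algorithms recompute an estimate from every past observation, so their memory grows linearly with $T$. Later algorithms use an online update instead. \citet{jun} use Newton steps. \citet{ding} show with their SGD-TS algorithm that plain SGD suffices when the contexts are diverse. Both obtain regret of order $\sqrt T$, multiplied by a polynomial in the slope ratio $\kappa$ of the link. This ratio is infinite for a ReLU and exponential in $\|\theta^*\|$ for a sigmoid.

The factor $\kappa$ is not statistically necessary. EXP4 \citep{auer}, run over a fine net of parameters, has regret $\tilde O(\sqrt{dKT})$ for every Lipschitz link. However, it stores either the history or one weight for each point of the net. This leaves open the question behind the use of online updates: can a GLB algorithm discard its history without losing regret?

In this work, we show that it cannot, and we find the price. For a memory of $S\le T$ bits, put
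\begin{equation}\label{psi}
\Psi=\min\big\{\kappa,\;T^{1/3},\;\sqrt{T/S}\big\}.
\end{equation}
Theorem~\ref{upper} gives regret $\poly(d,K,\log T)\sqrt{T\Psi}$ once $S$ exceeds a constant times $d^2\log T$. Theorem~\ref{lower} shows that, for every $\varepsilon>0$, all algorithms suffer regret $T^{-\varepsilon}\sqrt{T\Psi}$, already for $K=2$ and $d=O_\varepsilon(\log T)$. For links with a flat or nearly flat part, the optimal regret stays at $T^{2/3}$ until the memory reaches $T^{1/3}$ bits. It then falls as $T^{3/4}S^{-1/4}$, and reaches $\sqrt T$ only when the memory is nearly as large as the whole history. The unknown parameter in these instances can be described with $O(\log T)$ bits, so the memory needed to learn it is exponentially larger than the memory needed to hold it.

The hard instance has a safe arm and a risky arm. The risky arm is worse by $\Delta/2$, except on a hidden halfspace of probability $p$, where it is better by $\Delta/2$. One can find the halfspace by storing about $1/(p\Delta^2)$ risky pulls and searching, or by averaging gradients over about $1/(p\Delta)^2$ risky pulls. We show that there is essentially nothing in between. The main tool is a memory lower bound for testing against an orthogonal family of signals with values in $[-b_-,b_+]$ (Lemma~\ref{stream}). Its threshold is $1/(b_-b_+)$, which accounts for the rarity of a signal as well as its size.

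\textbf{Notations:} We write $\|x\|$ for the Euclidean norm, $\|x\|_A=\sqrt{x^\top Ax}$, and $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown. The symbol $\tilde O$ hides absolute constants and powers of $\log T$.

\section{RELATED WORK}

Table~\ref{tab} compares our bounds with earlier ones. GLM-UCB \citep{filippi} and UCB-GLM \citep{li} keep the history, whereas GLOC \citep{jun} and SGD-TS \citep{ding} update online. All four pay a polynomial in $\kappa$. \citet{foster} combine SquareCB with GLMtron \citep{kakade} and obtain regret of order $T^{3/4}$ with no dependence on $\kappa$. For logistic bandits and related exponential families, $\kappa$ can be moved to a lower-order term \citep{faury}, even with online updates \citep{zhang,kim}. In those models the reward variance is small wherever the link is flat. Like \citet{ding}, we make no such assumption.

\begin{table}[ht]
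\centering
\caption{Memory and regret, omitting factors polynomial in $d$, $K$ and $\log T$.}\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
Result & Memory as a function of $T$ & Regret\\
\midrule
GLOC \citep{jun} & constant & $\kappa\sqrt T$\\
SGD-TS, diverse contexts \citep{ding} & constant & $\poly(\kappa)\sqrt T$\\
SquareCB with GLMtron \citep{foster} & constant & $T^{3/4}$\\
EXP4 on a net, computed from the history & $T$ & $\sqrt T$\\
\textbf{This work, upper bound} & $S$ & $\sqrt{T\Psi}$\\
\textbf{This work, lower bound} & $S$ & $T^{-\varepsilon}\sqrt{T\Psi}$\\
\bottomrule
\end{tabular}
\end{table}

Without contexts, a constant number of words suffices for nearly optimal regret \citep{liau}, unless adaptivity is also limited \citep{huang}. Memory lower bounds for parity learning \citep{raz}, linear regression \citep{sharan} and convex feasibility \citep{blanchard} concern memory at most quadratic in the dimension. We know of no earlier lower bound showing that a GLB algorithm needs memory polynomial in the horizon when the dimension is logarithmic.

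The closest lower bounds concern noisy parities. When the labels have bias $\Delta$, \citet{garg} show that the memory must scale as $1/\Delta$. A recent preprint \citep{lpn} obtains the optimal scaling $1/\Delta^2$ for sign-valued problems of this kind. Those results cover far longer streams than our Lemma~\ref{stream}. Our trade-off, however, needs the larger threshold $1/(p\Delta^2)$ for a signal carried by a fraction $p$ of the samples. Our proof borrows from \citet{raz} the idea of truncating the computation when a memory state favors a hypothesis too strongly. The use of a rare halfspace follows \citet{diak}, who prove statistical query lower bounds for learning with random classification noise. We make the halfspaces orthogonal with a set system as in \citet{nw}.

Our algorithm uses the inverse-gap exploration of \citet{abe} and \citet{foster}, and exponentially weighted averaging \citep{cbl}. Its preconditioner is modeled on the ellipsoid method and the online Newton step \citep{hazan}.

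\section{PROBLEM SETTING}

In round $t\in[T]$ the player sees vectors $x_{t,1},\dots,x_{t,K}$ in the unit ball of $\R^d$ and pulls an arm $a_t$. With $X_t=x_{t,a_t}$, the reward $Y_t\in[0,1]$ has conditional mean $\mu(X_t^\top\theta^*)$, where $\|\theta^*\|\le1$. A larger norm bound can be absorbed into the link. The regret is
\[
R(T)=\sum_{t=1}^T\Big[\max_a\mu(x_{t,a}^\top\theta^*)-\mu(X_t^\top\theta^*)\Big].
\]
We take $T\ge3$ and $d,K\le T$. In the upper bound, the contexts may depend arbitrarily on the past. In the lower bound, they are IID.

\begin{assum}\label{link}
The known link $\mu:\R\to[0,1]$ is nondecreasing and $L$-Lipschitz, with $0<L\le T$. For a known $\kappa\in[1,\infty]$, it satisfies $\mu(z')-\mu(z)\ge (L/\kappa)(z'-z)$ whenever $-4\le z\le z'\le4$.
\end{assum}

For $\kappa=\infty$, the last condition says nothing beyond monotonicity.

An algorithm \emph{uses $S$ bits} if all that it carries from one round to the next is a string in $\{0,1\}^S$. Its action is an arbitrary function of this string, the round number, the current contexts and its random bits. Its next string may also depend on the reward. These functions may depend on $T$, $\mu$ and the context distribution, and their running time is unrestricted.

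\begin{remark}
For IID contexts, let $\tilde X_\theta$ be the feature vector that maximizes $x_{t,a}^\top\theta$. \citet{ding} assume that the diversity constant $\lambda_f=\inf_\theta\lambda_{\min}(\E[\tilde X_\theta\tilde X_\theta^\top])$ is positive. It is always at most $1/d$. Our algorithm does not use this assumption, and one of our hard families has $\lambda_f\ge1/(8d)$.
\end{remark}

\section{PROPOSED ALGORITHM}

Our algorithm, SGD-Replay, has two estimators. The first is an online iterate, which is never reset and has small \emph{absolute} error. The second is computed from a buffer of recent samples and has small \emph{squared} error. The buffer identifies the arms that are nearly optimal. These arms are cheap to explore, and the online iterate chooses among them.

\paragraph{Finite precision.} Let $\Gamma$ be the set of points in the unit ball whose coordinates are multiples of $T^{-5}$. The algorithm rounds each context toward zero to a point of $\Gamma$. It replaces each reward $Y$ by a Bernoulli variable with mean $Y$.

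\paragraph{The online iterate.} The state is a pair $(\theta,A)$, initially $(0,I/4)$. It receives at most $n\le T$ updates. Set
\[
\alpha=\frac1{176\,d\log T},\qquad \eta=\frac1{8\sqrt{n\log T}}.
\]
For a vector $x$, let $z(x)=x^\top\theta$ and $w(x)=\|x\|_{A^{-1}}$, and define
\[
\bar\mu(x)=\frac{\mu(z+\alpha w)+\mu(z-\alpha w)}2,\qquad
h(x)=\frac{\mu(z+\alpha w)-\mu(z-\alpha w)}2 .
\]
A sample $(x,y)$ with $x=0$ is ignored. Otherwise, using the old state on both right-hand sides, we set
\begin{equation}\label{update}
\theta\gets\theta-\eta\,(\bar\mu(x)-y)\frac{A^{-1}x}{w(x)},\qquad
A\gets A+\eta\,h(x)\frac{xx^\top}{w(x)^2}.
\end{equation}
We then round all entries to multiples of $T^{-c}$ and add $dT^{-c}I$ to $A$, where $c$ is a large absolute integer. The addition ensures that rounding only increases $A$ in the positive semidefinite order.

\paragraph{The buffer.} The buffer $\mathcal B$ is emptied whenever it reaches $M$ samples. Its prediction $F(x)$ is the average of $\mu(x^\top\vartheta)$ over $\vartheta\in\Gamma$, with weights proportional to
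\[
\exp\Big(-\tfrac12\sum_{(x',y')\in\mathcal B}\big(\mu(x'^\top\vartheta)-y'\big)^2\Big).
\]

\paragraph{Choosing an arm.} Each arm gets a score $G_a\in[0,\infty]$, computed in one of three modes. The modes correspond to the three terms in Equation~\ref{psi}.
\begin{itemize}
\item \emph{Plain mode:} $G_a=0$.
\item \emph{Slope mode:} $G_a=0$ if $z(x_{t,a})+w(x_{t,a})\ge\max_b z(x_{t,b})$, and $G_a=\infty$ otherwise.
\item \emph{Buffer mode:} $G_a=\max_bF(x_{t,b})-F(x_{t,a})$.
\end{itemize}
The first two modes keep no buffer and take $\omega=1$ in Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{Preconditioned SGD with a replay buffer (SGD-Replay)}\label{alg}
\textbf{Input}: a mode, an exploration budget $N\in[1,T]$, a threshold $\omega>0$, a buffer size $M$.
\begin{algorithmic}[1]
\STATE Set $n=\min\{T,\lceil 6N+3\log T\rceil\}$, $\theta=0$, $A=I/4$ and $\mathcal B=\emptyset$.
\FOR{$t=1$ \textbf{to} $T$}
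\STATE Compute $G_a$, $s_a=\max\{\omega,G_a\}$ and $p_a=N\omega/(KTs_a)$ for all $a\in[K]$.
\STATE Choose to explore arm $a$ with probability $p_a$, and no arm with probability $1-\sum_ap_a$.
\IF{an arm was chosen}
\STATE Pull it. Apply Equation~\ref{update} to $(X_t,Y_t)$, unless $n$ updates have been made.
\STATE In buffer mode, add $(X_t,Y_t)$ to $\mathcal B$, and empty $\mathcal B$ if it holds $M$ samples.
\ELSE
\STATE Pull $\argmax_{a\in\mathcal C_t}x_{t,a}^\top\theta$, where $\mathcal C_t=\{a:G_a\le\omega\}$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{MATHEMATICAL ANALYSIS}

This section states the upper bound and then the lower bound. All proofs are in the supplementary material.

\subsection{Accuracy of the two estimators}

Lemmas~\ref{sgd} and~\ref{buffer} assume binary rewards, and that $\theta^*$ and all contexts lie in $\Gamma$. The proof of Theorem~\ref{upper} reduces the general case to this one. Define the errors
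\[
e(x)=|\mu(x^\top\theta)-\mu(x^\top\theta^*)|,\qquad \delta(x)=|F(x)-\mu(x^\top\theta^*)|.
\]
In each round, $e$, $\delta$ and $h$ are evaluated before that round's update.

\begin{lem}\label{sgd}
The pair $(\theta,A)$ always fits in $O(d^2\log T)$ bits. With probability at least $1-T^{-2}$, we have $\|\theta-\theta^*\|_A\le1$ at all times, and the sum of $e(X_t)+h(X_t)$ over the rounds with an update is at most $1600\,d\sqrt n\log^{3/2}T$.
\end{lem}

\begin{lem}\label{buffer}
In buffer mode, the expected sum of $\delta(X_t)^2$ over the exploration rounds is at most $12\,d\,(1+N/M)\log T$.
\end{lem}

\subsection{Regret upper bound}

\begin{thm}\label{upper}
Under Assumption~\ref{link}, for arbitrary adaptively chosen contexts, Algorithm~\ref{alg} has the following guarantees.
\begin{enumerate}
\item[(a)] In plain mode with $N=\min\{T,(dKT)^{2/3}\}$, we have $\E[R(T)]=\tilde O\big((dKT)^{2/3}\big)$.
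\item[(b)] In slope mode with $\kappa\le T$ and $N=T/\kappa$, we have $\E[R(T)]=\tilde O\big(d(d+K)\sqrt{\kappa T}\big)$.
\item[(c)] In buffer mode with $M\in[T]$, $N=\min\{T,\sqrt{dKTM}\}$ and $\omega=\sqrt{dKT/(NM)}$, we have
\[
\E[R(T)]=\tilde O\big((dKT)^{3/4}M^{-1/4}+dK\sqrt T\big).
\]
\end{enumerate}
It uses $O(d^2\log T)$ bits in (a) and (b), and $O((M+d)d\log T)$ bits in (c).
\end{thm}

\subsection{Testing with bounded memory}

Let $U$ be a random element of a finite set, and let $\{f_v\}_{v\in V}$ be a finite family of $[-1,1]$-valued functions of $U$. Consider a stream of $T$ IID pairs $(U_t,\sigma_t)$, where $U_t$ is distributed as $U$ and $\sigma_t\in\{-1,1\}$. Under $\Pb_0$, the sign $\sigma_t$ is uniform and independent of $U_t$. Under $\Pb_v$, it has conditional mean $f_v(U_t)$. A \emph{tester with $S$ bits} reads the stream once, carries $S$ bits between samples, and accepts or rejects according to its final state. It may be randomized.

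\begin{lem}\label{stream}
Fix an even integer $q\ge2$, and let $T$ be large enough in terms of $q$. Suppose that $\E[f_v(U)f_{v'}(U)]=0$ for all $v\ne v'$, and that $-b_-\le f_v\le b_+$ for all $v$, where $0<b_-\le b_+$. If $S\ge1$ and
\[
|V|\ge T^{3q+16},\qquad b_+\le T^{-3/q},\qquad S\,b_-b_+\le T^{-5/q},
\]
then every tester with $S$ bits satisfies
\[
\frac1{|V|}\sum_{v\in V}\Pb_v(\mathrm{accept})\le2\,\Pb_0(\mathrm{accept})+\frac4T .
\]
\end{lem}

The halfspaces that we use are not orthogonal, and a gradient method exploits exactly their correlations. The next lemma removes these correlations by a small uniform change. For $u\in\{0,1\}^D$ and $v\subseteq[D]$, let $\phi_v(u)=\one\{\sum_{i\in v}u_i=0\}$.

\begin{lem}\label{design}
Let $1\le r\le k$ and $Q\ge2$ be integers, and let $D=Qk$. There is a family $V$ of at least $Q^r2^{-k}$ subsets of $[D]$, each of size $k$, with the following property. There are functions $\{\psi_v\}_{v\in V}$, pairwise orthogonal under the uniform distribution on $\{0,1\}^D$, such that
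\[
|\psi_v(u)-\phi_v(u)|\le\beta:=2^{-k}\sum_{j<r}\binom kj\qquad\text{for all }u\text{ and }v.
\]
\end{lem}

When $r$ is a small fraction of $k$, the error $\beta$ is not much larger than $p=2^{-k}$. A player with few risky pulls therefore cannot tell $\phi_v$ from $\psi_v$, whatever its memory. A player with little memory cannot tell $\psi_v$ from zero, even with $T$ pulls.

\subsection{Regret lower bound}

We use two links. The first is a leaky ReLU, extended as a constant on each side of $[-4,4]$. It satisfies Assumption~\ref{link} with the given $\kappa$. The second is a sigmoid with a noise floor:
\[
\mu_\kappa(z)=\frac12+\frac{\max\{z,z/\kappa\}}8,\qquad
\mu_{\rm sig}(z)=\frac12+\frac1{2(1+e^{-z\log^3T})}.
\]
The second is equivalent to a fixed, smooth, strictly increasing link with $\|\theta^*\|\le\log^3T$.

\begin{thm}\label{lower}
For every $\varepsilon\in(0,1/4)$ there is a constant $C_\varepsilon$ such that the following holds for $T\ge C_\varepsilon$. Let $S\ge1$ and $\kappa\in[1,\infty]$ satisfy $\Psi\ge T^\varepsilon$. There is a dimension $d\le C_\varepsilon\log T$ and a distribution of IID two-armed contexts such that, with link $\mu_\kappa$ and Bernoulli rewards, every algorithm that uses $S$ bits has
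\[
\E[R(T)]\ge T^{-\varepsilon}\sqrt{T\Psi}
\]
for some $\theta^*$ in the unit ball. The same holds for the link $\mu_{\rm sig}$, with $\Psi=\min\{T^{1/3},\sqrt{T/S}\}$ and with contexts that satisfy $\lambda_f\ge1/(8d)$.
\end{thm}

The two theorems together determine the trade-off.

\begin{cor}\label{main}
There is an absolute constant $C$ such that, whenever $Cd^2\log T\le S\le T$, an algorithm with $S$ bits achieves expected regret $\poly(d,K,\log T)\sqrt{T\Psi}$ under Assumption~\ref{link}. For $S=\lfloor T^s\rfloor$ and $\kappa=T^\rho$, with fixed $s\in(0,1]$ and $\rho\in[0,\infty]$, the exponent of $T$ in this bound is
\[
\min\Big\{\frac{1+\rho}2,\;\frac23,\;\frac{3-s}4\Big\}.
\]
No guarantee of the form $\poly(d,K,\log T)\,T^\gamma$ holds with a smaller exponent $\gamma$.
\end{cor}

\begin{remark}
The sigmoid instances satisfy the assumptions of \citet{ding}, and $d$, $L$, $1/\lambda_f$ and $\log\kappa$ are all polylogarithmic in $T$. Hence the polynomial dependence on the inverse slope in their $\sqrt T$ bound cannot be made polylogarithmic by any algorithm with $T^{0.99}$ bits. By Theorem~\ref{upper}(c), it disappears entirely when $M=T$.
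\end{remark}

\section{CONCLUSION AND FUTURE WORK}

We determined the optimal regret exponent of generalized linear bandits for every polynomial memory budget and every slope ratio. Online updates lose a factor of about $\sqrt{\min\{\kappa,T^{1/3}\}}$ against algorithms that keep the history. This loss cannot be avoided by a better update rule, and a replay buffer reduces it at the best possible rate.

\paragraph{Future work} Our bounds match in the exponent of $T$ but not in their dependence on $d$ and $K$, and the constant $C_\varepsilon$ is very large. The lower bound needs $d$ of order $\log T$, so the case of a fixed dimension is open. It also needs noise on the flat part of the link, and does not apply to the standard Bernoulli logistic model. Finally, buffer mode sums over $\Gamma$ and takes time exponential in $d$. It establishes what memory alone permits, and we have run no experiments.

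\section{SUPPLEMENTARY MATERIAL}

\subsection{Proof of Lemma~\ref{sgd}}
\begin{proof}
Index the updates by $i$. Let $(\theta_i,A_i)$ be the state before update $i$, and put $\Phi_i=\|\theta_i-\theta^*\|_{A_i}^2$.

\emph{Size of the state.} We have $A_i\succeq I/4$, so Equation~\ref{update} moves $\theta$ by at most $2\eta$, and $\|\theta_i\|\le 3T$. Since $h\le L\alpha w$ and $w\ge\|x\|/\sqrt{\tr A}$, an update with rounding increases $\tr A$ by at most $L\sqrt{\tr A}+1$. It therefore increases $\sqrt{\tr A}$ by at most $T$, and $\tr A_i\le4T^4$ throughout. This proves the memory bound. It also shows that, for a large absolute constant $c$, rounding increases $\Phi$ by at most $\eta^2/2$ per update.

Each update multiplies $\det A$ by at least $1+\eta h_i$, and $\eta h_i\le1/2$. Hence
\begin{equation}\label{hsum}
\sum_i\eta h_i\le\tfrac32\sum_i\log(1+\eta h_i)\le\tfrac32\,d\log(16T^4)\le11\,d\log T=\frac1{16\alpha}.
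\end{equation}

\emph{One update.} Drop the index $i$, and write
\[
z^*=x^\top\theta^*,\quad u=\frac{z-z^*}w,\quad \varphi=\bar\mu-\mu(z^*),\quad \xi=y-\mu(z^*),\quad g=\varphi-\xi .
\]
Then $|g|\le1$ and $|u|\le\sqrt\Phi$. Before rounding, the new potential equals
\[
\Phi-2\eta gu+\eta^2g^2+\eta h(u-\eta g)^2 .
\]
Suppose that $\Phi\le1$. Then $(u-\eta g)^2\le|u|+3\eta$. As $h\le1/2$, the potential after rounding is at most
\[
\Phi-\eta(2\varphi u-h|u|)+2\eta\xi u+3\eta^2 .
\]
If $|u|\ge\alpha$, monotonicity of $\mu$ gives $\varphi u\ge0$ and $|\varphi|\ge h$, so $2\varphi u-h|u|\ge\alpha|\varphi|$. If $|u|<\alpha$, monotonicity gives $|\varphi|\le h$, so $2\varphi u-h|u|\ge-3\alpha h\ge\alpha|\varphi|-4\alpha h$. In both cases, $\Phi_i\le1$ implies
\begin{equation}\label{step}
\Phi_{i+1}+\eta\alpha|\varphi_i|\le\Phi_i+4\alpha\eta h_i+2\eta\xi_iu_i+3\eta^2 .
\end{equation}

\emph{Summation.} The terms $\xi_iu_i\one\{|u_i|\le1\}$ are martingale differences, each in a predictable interval of length at most one. By the maximal Azuma--Hoeffding inequality, with probability at least $1-T^{-2}$ all their partial sums are at most $\sqrt{n\log T}=1/(8\eta)$. We also have $\Phi_1\le1/4$ and $3\eta^2n\le1/4$. On this event, Equations~\ref{hsum} and~\ref{step} give by induction on $j$ that
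\[
\Phi_{j+1}+\eta\alpha\sum_{i\le j}|\varphi_i|\le\tfrac14+\tfrac14+\tfrac14+\tfrac14=1 .
\]
Finally, $|\mu(z)-\bar\mu|\le h$, so $e_i\le|\varphi_i|+h_i$. Therefore
\[
\sum_i(e_i+h_i)\le\frac{1+1/8}{\eta\alpha}\le1600\,d\sqrt n\log^{3/2}T.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{buffer}}
This is the standard argument for exp-concave losses \citep[Chapter~3]{cbl}.
\begin{proof}
For $y\in[0,1]$, the map $y'\mapsto e^{-(y'-y)^2/2}$ is concave on $[0,1]$. By Jensen's inequality, adding $(x,y)$ to the buffer multiplies the total weight by at most $e^{-(F(x)-y)^2/2}$. The total weight starts at $|\Gamma|\le T^{6d}$ and is never below the weight of $\theta^*$. Over one complete or partial filling of the buffer, we thus have
\[
\sum_t\Big[(F(X_t)-Y_t)^2-(\mu(X_t^\top\theta^*)-Y_t)^2\Big]\le2\log|\Gamma|\le12\,d\log T .
\]
Given the past and $X_t$, each summand has mean $\delta(X_t)^2$. Each round explores with probability at most $N/T$, so the expected number of fillings is at most $1+N/M$.
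\end{proof}

\subsection{Proof of Theorem~\ref{upper}}
\begin{proof}
The memory bounds follow from Lemma~\ref{sgd}, since a stored sample takes $O(d\log T)$ bits.

Rounding a context and $\theta^*$ to $\Gamma$ changes a mean reward by at most $2L\sqrt d\,T^{-5}\le2T^{-3}$. Couple each binary reward optimally with a bit whose conditional mean is the rounded one. The two runs agree in all rounds with probability at least $1-2T^{-2}$, so their expected regrets differ by $O(1/T)$. We may therefore assume the setting of Lemmas~\ref{sgd} and~\ref{buffer}.

Within a round, a subscript $a$ denotes evaluation at $x_{t,a}$. Let $a^*$ be an optimal arm, and let $r_a$ be the regret of arm $a$. Define
\[
\mathcal E_1=\E\sum_t\sum_ap_a(e_a+h_a),\qquad \mathcal E_2=\E\sum_t\sum_ap_a\delta_a^2 .
\]
These equal the corresponding expected sums over exploration rounds. The number of such rounds is stochastically dominated by a binomial variable with mean $N$. If $n<T$, it exceeds $n$ with probability at most $(\mathrm eN/n)^n\le2^{-n}\le T^{-2}$. If $n=T$, it cannot exceed $n$. Lemma~\ref{sgd} thus gives $\mathcal E_1=\tilde O(d\sqrt N)$.

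Let $b$ be the arm that maximizes $z_a$ over $\mathcal C_t$. Every arm in $\mathcal C_t$ has $p_a=N/(KT)$, and $\mu$ is monotone. Hence
\begin{equation}\label{greedy}
r_b-\min_{a\in\mathcal C_t}r_a\le\sum_{a\in\mathcal C_t}e_a\le\frac{KT}N\sum_ap_ae_a .
\end{equation}

\emph{(a)} Here $\mathcal C_t=[K]$, and an exploration round costs at most one. So
\[
\E[R(T)]\le N+\frac{KT}N\mathcal E_1=\tilde O\big(N+dKT/\sqrt N\big).
\]
This gives the claim when $N<T$. When $N=T$, the claim follows from $R(T)\le T$.

\emph{(b)} Rounds with $\|\theta-\theta^*\|_A>1$ contribute at most $1/T$ in expectation. In any other round, $|z_a-x_{t,a}^\top\theta^*|\le w_a\le2$ for all $a$. The arm $b$ maximizes $z_a$ over all arms. If $a^*\notin\mathcal C_t$, then $x_{t,a^*}^\top\theta^*<z_b$. The optimal mean reward is therefore at most $\mu(z_b)+e_{a^*}\one\{a^*\in\mathcal C_t\}$. It follows that every $a\in\mathcal C_t$ satisfies
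\[
r_a\le\sum_{a'\in\mathcal C_t}e_{a'}+L(z_b-z_a),\qquad 0\le z_b-z_a\le w_a .
\]
Since $|z_a|+\alpha w_a\le4$, Assumption~\ref{link} gives $Lw_a\le\kappa h_a/\alpha$. The term $L(z_b-z_a)$ is paid only when exploring. Hence
\[
\E[R(T)]\le\Big(\frac{KT}N+\frac\kappa\alpha\Big)\mathcal E_1+\frac1T=\tilde O\big(d(d+K)\sqrt{\kappa T}\big).
\]

\emph{(c)} Let
\[
\Lambda=\sum_a\frac{\delta_a^2}{s_a}=\frac{KT}{N\omega}\sum_ap_a\delta_a^2 .
\]
For $a\ne a^*$ we have $r_a\le G_a-G_{a^*}+\delta_a+\delta_{a^*}$. Applying $\delta\le s/2+\delta^2/(2s)$ to both errors gives
\begin{equation}\label{gap}
r_a\le G_a+\frac{s_a}2+\Big(\frac{s_{a^*}}2-G_{a^*}\Big)+\frac\Lambda2 .
\end{equation}
The bracket is at most $\omega/2$, so $r_a\le2s_a+\Lambda/2$ for every arm. The expected cost of exploring in this round is thus
\[
\sum_ap_ar_a\le\frac{2N\omega}T+\frac\Lambda2 .
\]
If $a^*\notin\mathcal C_t$, the bracket is at most $-\omega/2$. Equation~\ref{gap}, applied to an arm with $G_a=0$, then gives $\min_{a\in\mathcal C_t}r_a\le\Lambda/2$. This inequality is trivial if $a^*\in\mathcal C_t$.

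Now use Equation~\ref{greedy}, Lemma~\ref{buffer} and $N\ge M$ to obtain
\[
\E[R(T)]\le2N\omega+\frac{KT}{N\omega}\mathcal E_2+\frac{KT}N\mathcal E_1
=\tilde O\Big(N\omega+\frac{dKT}{M\omega}+\frac{dKT}{\sqrt N}\Big).
\]
The first two terms both equal $\sqrt{dKTN/M}\le(dKT)^{3/4}M^{-1/4}$. The third equals the larger of $(dKT)^{3/4}M^{-1/4}$ and $dK\sqrt T$.
\end{proof}

\subsection{Proof of Lemma~\ref{stream}}
\begin{proof}
By averaging over the tester's coins, we may assume that it is deterministic. Its state $W_t$ is then a function of $(W_{t-1},U_t,\sigma_t)$. All expectations below are under $\Pb_0$. For a function $g$ on $V$, write $\av g$ for its average over $V$ and $\av g_B$ for its average over $B\subseteq V$. Write $f(U_t)$ for the function $v\mapsto f_v(U_t)$. Call $B$ \emph{large} if $|B|\ge T^{-2}|V|$. Set
\[
\tau=\frac{T^{-2/q}}{24},\qquad J=S+\lceil2\log T\rceil,\qquad \iota=\frac{\tau^{q+2}}{7q^2T^{q+1}} .
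\]
For large $T$, the hypotheses imply
\begin{equation}\label{small}
2b_+\le\tau/q,\qquad 6q^2b_-b_+J\le\tau^2 .
\end{equation}

\emph{Step 1: truncated likelihood ratios.} Let $\ell_0(v)=1$ and define
\[
\hat\ell_t(v)=\E\big[\ell_{t-1}(v)\,(1+\sigma_tf_v(U_t))\mid W_t\big],\qquad \ell_t(v)=\min\{\hat\ell_t(v),2\}.
\]
Both are functions of $W_t$, and $0\le\hat\ell_t\le4$. The set $B_t=\{v:\hat\ell_t(v)>2\}$ is also a function of $W_t$.

The likelihood ratio of one sample is $1+\sigma_tf_v(U_t)$. By induction on $t$, every state $m$ therefore satisfies
\[
\Pb_v(W_t=m)\ge\E[\ell_t(v)\one\{W_t=m\}].
\]
Moreover, $\E\hat\ell_t(v)=\E\ell_{t-1}(v)$ and $\hat\ell_t(v)-\ell_t(v)\le2\cdot\one\{v\in B_t\}$. Summing the last display over the rejecting states gives
\[
\Pb_v(\mathrm{accept})\le\E[\ell_T(v)\one\{\mathrm{accept}\}]+1-\E\ell_T(v)
\le2\Pb_0(\mathrm{accept})+2\sum_{t=1}^T\Pb_0(v\in B_t).
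\]
It suffices to prove that, for each $t$,
\begin{equation}\label{goal}
\Pb_0(B_t\text{ is large})\le4T^{-3}.
\end{equation}
Indeed, this gives $\E|B_t|/|V|\le2T^{-2}$, and the lemma follows by averaging over $v$.

\emph{Step 2: a martingale that dominates the ratios.} Put
\[
\xi_t(v)=\ell_{t-1}(v)f_v(U_t),\qquad Z_t=\sum_{s\le t}\sigma_s\xi_s .
\]
Then $|\xi_t|\le2b_+\le1$. We claim that
\begin{equation}\label{dom}
\hat\ell_t\le1+\E[Z_t\mid W_t].
\end{equation}
By induction, $\ell_{t-1}\le1+\E[Z_{t-1}\mid W_{t-1}]$. The new sample is independent of the past, so
\[
\ell_{t-1}+\sigma_t\xi_t\le1+\E[Z_t\mid W_{t-1},U_t,\sigma_t].
\]
Conditioning on $W_t$ proves Equation~\ref{dom}.

\emph{Step 3: a typical event.} Let $\mathcal G$ be the event that
\[
|\av{\Pi\,\xi_t}|\le\iota\quad\text{and}\quad|\av{\Pi\,f(U_t)}|\le\iota
\]
for every $t\le T$ and every product $\Pi$ of at most $q$ factors from $\xi_1,\dots,\xi_{t-1}$. Repeated factors and the empty product are allowed. There are at most $2T^{q+1}$ conditions.

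Each quantity has the form $|V|^{-1}\sum_vg(v)f_v(U_t)$, where $|g|\le2$ and $g$ is determined by the first $t-1$ samples. By orthogonality, its second moment is at most $4b_+^2/|V|\le1/|V|$. Markov's inequality and a union bound give, for large $T$,
\[
\Pb_0(\mathcal G^c)\le\frac{2T^{q+1}}{\iota^2|V|}=O_q\Big(\frac{T^{3q+11}}{|V|}\Big)\le T^{-4}.
\]

\emph{Step 4: a moment bound over $v$.} We show that, on $\mathcal G$,
\begin{equation}\label{dual}
\sum_{s=1}^Tc_s\av{\xi_s}_B\le\frac18\qquad\text{for all large }B\text{ and all }c\in[-1,1]^T\text{ with }\|c\|^2\le J .
\end{equation}
This step is deterministic. Fix an outcome in $\mathcal G$ and such a vector $c$. Let $\Sigma_t=\sum_{s\le t}c_s\xi_s$ and $H(x)=\tau^q+x^q$. For $|y|\le\tau/q$,
\[
(|x|+|y|)^{q-2}\le3\max\{|x|,\tau\}^{q-2}\le3H(x)/\tau^2 .
\]
Taylor's theorem then gives
\[
H(x+y)\le H(x)+qx^{q-1}y+\frac{3q^2}{2\tau^2}H(x)\,y^2 .
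\]
Apply this with $x=\Sigma_{t-1}(v)$ and $y=c_t\xi_t(v)$, as Equation~\ref{small} permits. Since $(f_v+b_-)(b_+-f_v)\ge0$, we have
\[
y^2\le4c_t^2f_v(U_t)^2\le4c_t^2\big(b_-b_++(b_+-b_-)f_v(U_t)\big).
\]
This is where the asymmetric range is used. Averaging over $v$ yields
\begin{align*}
\av{H(\Sigma_t)}\le{}&\Big(1+\frac{6q^2b_-b_+c_t^2}{\tau^2}\Big)\av{H(\Sigma_{t-1})}\\
&+q\,|\av{\Sigma_{t-1}^{q-1}\xi_t}|+\frac{6q^2}{\tau^2}\,|\av{H(\Sigma_{t-1})f(U_t)}| .
\end{align*}
Expand the powers of $\Sigma_{t-1}$ into products. On $\mathcal G$, the two absolute values are each at most $T^q\iota$. The second line is therefore at most $7q^2\tau^{-2}T^q\iota=\tau^q/T$.

We have $\av{H(\Sigma_0)}=\tau^q$. By Equation~\ref{small}, the product over $t$ of the factors in the first line is at most $\mathrm e$. Hence $\av{H(\Sigma_T)}\le2\mathrm e\tau^q$, and $\av{\Sigma_T^q}\le5\tau^q$. For a large set $B$, Jensen's inequality gives
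\[
\av{\Sigma_T}_B\le(5T^2)^{1/q}\tau\le\tfrac18,
\]
which is Equation~\ref{dual}.

\emph{Step 5: an exponential tail for one set.} Fix a nonrandom large set $B$, and let $\bar\xi_s=\av{\xi_s}_B$. We split this vector into its largest entries and a remainder, as in \citet{ms}.

On $\mathcal G$, Equation~\ref{dual} shows that the $\min\{J,T\}$ largest values $|\bar\xi_s|$ sum to at most $1/8$. Let $\bar\xi'$ be the vector with those entries set to zero. Then $\|\bar\xi'\|_\infty\le1/(8J)$. Also $\|\bar\xi'\|\le1/(8\sqrt J)$, since otherwise $c=\sqrt J\,\bar\xi'/\|\bar\xi'\|$ would lie in $[-1,1]^T$ and violate Equation~\ref{dual}. Using $\log\cosh x\le\min\{|x|,x^2/2\}$, we obtain on $\mathcal G$ that
\[
\sum_{s=1}^T\log\cosh(8J\bar\xi_s)\le J+\frac J2 .
\]
The sign $\sigma_s$ is uniform given $U_s$ and the earlier samples, which determine $\bar\xi_s$. Hence
\[
\exp\Big(8J\av{Z_t}_B-\sum_{s\le t}\log\cosh(8J\bar\xi_s)\Big)
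\]
has expectation one. Markov's inequality gives
\begin{equation}\label{tail}
\Pb_0\big(\mathcal G\cap\{\av{Z_t}_B\ge1/2\}\big)\le e^{-4J+3J/2}\le e^{-2J}.
\end{equation}

\emph{Step 6: a union bound over states.} Fix $t$, and let $E_t$ be the event that $B_t$ is large. The set $B_t$ takes at most $2^S$ values. By Equation~\ref{tail},
\[
\Pb_0\big(E_t\cap\{\av{Z_t}_{B_t}\ge1/2\}\big)\le2^Se^{-2J}+\Pb_0(\mathcal G^c)\le2T^{-4}.
\]
On the other hand, Equation~\ref{dom} gives $\E[Z_t(v)\mid W_t]>1$ for every $v\in B_t$. Both $E_t$ and $B_t$ are determined by $W_t$, and $|Z_t|\le T$. Therefore
\[
\Pb_0(E_t)\le\E\big[\one_{E_t}\av{Z_t}_{B_t}\big]\le\tfrac12\Pb_0(E_t)+2T^{-3}.
\]
This proves Equation~\ref{goal}.
\end{proof}

\subsection{Proof of Lemma~\ref{design}}
\begin{proof}
A word in $[Q]^k$ agrees in at least $r$ positions with at most $2^kQ^{k-r}$ words. Greedy selection therefore gives at least $Q^r2^{-k}$ words, any two of which agree in fewer than $r$ positions. Identify $[D]$ with $[k]\times[Q]$, and each word with its graph. This gives a family $V$ of $k$-sets whose pairwise intersections have fewer than $r$ elements.

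The characters $\chi_I(u)=(-1)^{\sum_{i\in I}u_i}$ are orthonormal, and $\phi_v=2^{-k}\sum_{I\subseteq v}\chi_I$. Define
\[
\psi_v=2^{-k}\sum_{I\subseteq v,\ |I|\ge r}\chi_I .
\]
No character occurs in two of these sums, so they are orthogonal. The omitted terms have total absolute value at most $\beta$.
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}
\begin{proof}
Constants may depend on $\varepsilon$. All limits are as $T\to\infty$, uniformly in $S$, $\kappa$, $v$ and the algorithm.

\emph{Parameters.} Set
\[
\nu=\frac\varepsilon2,\qquad k=\lfloor\log_2\Psi\rfloor,\qquad p=2^{-k},\qquad
\Delta=T^{-\nu}\sqrt{\Psi^3/T},\qquad n_0=\lfloor Tp/8\rfloor .
\]
Then $1/\Psi\le p<2/\Psi$ and $1/T\le\Delta\le T^{-\nu}$. Moreover,
\begin{equation}\label{scale}
n_0\Delta=\Theta\big(T^{-\nu}\sqrt{T\Psi}\big),\qquad n_0\Delta^2=\Theta\big(T^{-2\nu}\Psi^2\big)\to\infty .
\end{equation}

Fix an even integer $q\ge5/\nu$ and a constant $\gamma_0\in(0,1/2)$ whose binary entropy is at most $\nu$. Let $r=\lceil\gamma_0k\rceil$. Since $k\ge(\varepsilon/2)\log_2T$, a large constant $Q$ gives $Q^r2^{-k}\ge T^{3q+16}$. Take $D$, $V$, $\psi_v$ and $\beta$ from Lemma~\ref{design}. The entropy bound on binomial sums gives
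\[
\beta\le p\,2^{\nu k}\le pT^{\nu/2}.
\]
The dimension is $d=D+1=O(\log T)$.

\emph{The instances.} Define $z_1$ and $z_2$ by $\mu(z_1)=1/2+\Delta$ and $\mu(z_2)=1/2+\Delta/2$. For $\mu_\kappa$, put $g=8\Delta$, so that $z_1=g$ and $z_2=g/2$. For $\mu_{\rm sig}$, put $g=2/\log^2T$, so that $z_1,z_2\in[-g,0]$. For $v\in V$, let
\[
\theta_v=-2g\sqrt D\,(2,\one_v)\in\R^{1+D},
\]
where $\one_v$ is the indicator vector of $v$. Its norm is $O(g\log T)=o(1)$.

Each round is independently \emph{active} or \emph{idle}, with probability $1/2$ each. In an active round, $u$ is uniform on $\{0,1\}^D$ and the two arms are
\[
x_{\rm risky}=\Big(\frac{-z_1}{4g\sqrt D},\ \frac u{2\sqrt D}\Big),\qquad
x_{\rm safe}=\Big(\frac{-z_2}{4g\sqrt D},\ 0\Big).
\]
In an idle round, both arms have the same feature vector. For $\mu_\kappa$ it is zero. For $\mu_{\rm sig}$ it is $(3/4,\pm\mathbf e_i/2)$, with a uniform sign and a uniform coordinate vector $\mathbf e_i\in\R^D$. The latter has second moment matrix at least $I/(4d)$, so $\lambda_f\ge1/(8d)$. All these vectors lie in the unit ball, and their distribution does not depend on $v$.

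Under $\theta^*=\theta_v$, the safe arm has mean $1/2+\Delta/2$, and
\[
x_{\rm risky}^\top\theta_v=z_1-g\sum_{i\in v}u_i .
\]
Call an active round \emph{good} if $\phi_v(u)=1$, and \emph{bad} otherwise. In a good round, the risky arm has mean $1/2+\Delta$. In a bad round, its mean is within $\zeta$ of $1/2$, where $\zeta=k\Delta/\kappa$ for $\mu_\kappa$ and $\zeta=T^{-2}$ for $\mu_{\rm sig}$. In both cases $\zeta\le\Delta/6$ for large $T$. Idle rounds have mean within $T^{-2}$ of $1/2$: their index is zero for $\mu_\kappa$ and at most $-g$ for $\mu_{\rm sig}$.

Suppose that an algorithm with $S$ bits has $\E[R(T)]\le n_0\Delta/24$ under every $\theta_v$. We derive a contradiction. By Equation~\ref{scale}, this proves the theorem.

\emph{A test.} Run the algorithm until its $n_0$-th risky pull or the end of round $T$. Accept if it made $n_0$ risky pulls and their rewards sum to at least $n_0(1+\Delta)/2$.

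Fix $v$. The number of good rounds is binomial with mean $Tp/2\ge4n_0$, so it is at least $2n_0$ with probability $1-o(1)$. By Markov's inequality, the full run has $R(T)\le n_0\Delta/12$ with probability at least $1/2$. Suppose that both events occur.

A wrong choice in an active round costs at least $\Delta/3$, so there are at most $n_0/4$ wrong choices. The algorithm thus makes at least $n_0$ risky pulls, and at least $3n_0/4$ of the first $n_0$ are in good rounds. The conditional means of these $n_0$ rewards sum to at least
\[
\frac{n_0}2+\frac{3n_0\Delta}4-\frac{n_0\zeta}4\ge\frac{n_0}2+\frac{2n_0\Delta}3 .
\]
Apply the Azuma--Hoeffding inequality, without conditioning on the two events, to the noise in the first $n_0$ risky pulls. The rewards fall short of their conditional means by more than $n_0\Delta/6$ with probability at most $\exp(-n_0\Delta^2/18)=o(1)$. Hence the test accepts under $\theta_v$ with probability at least $1/2-o(1)$.

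\emph{A streaming tester.} Let $U$ be uniform on $\{0,1\}^D$, and let $f_v=2\Delta\psi_v$. Given the stream $(U_t,\sigma_t)$, simulate the test as follows. Use private coins to decide whether round $t$ is active and to draw idle contexts. In an active round, take $u=U_t$. Answer a risky pull with $(1+\sigma_t)/2$. Answer a safe pull with a Bernoulli variable of mean $1/2+\Delta/2$, and an idle pull with a fair bit. The tester needs the algorithm's state and two counters, so it uses $S'=S+O(\log T)$ bits.

Under $\Pb_0$, the risky rewards are fair bits, and
\[
\Pb_0(\mathrm{accept})\le\exp(-n_0\Delta^2/2)=o(1).
\]

Under $\Pb_v$, a risky reward has conditional mean $1/2+\Delta\psi_v(u)$. This is within $\Delta\beta+\zeta$ of its mean under $\theta_v$. Two Bernoulli laws with means in $[1/4,3/4]$ have Kullback--Leibler divergence at most six times the squared difference of their means. The test stops after at most $n_0$ risky pulls. By the chain rule, the divergence between the real and simulated records of contexts, actions and observed rewards is at most
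\[
6n_0(\Delta\beta+\zeta)^2+6T\cdot T^{-4}=O\big(T^{-\nu}+k^2T^{-2\nu}+T^{-3}\big)=o(1).
\]
Here we used Equation~\ref{scale}, $\beta\le2T^{\nu/2}/\Psi$, and $\Psi\le\kappa$ in the case of $\mu_\kappa$. By Pinsker's inequality, $\Pb_v(\mathrm{accept})\ge1/2-o(1)$ for every $v$.

\emph{The contradiction.} The functions $f_v$ are orthogonal. They take values in $[-b_-,b_+]$, with $b_-=2\Delta\beta$ and $b_+=4\Delta$. For large $T$, we have $b_+\le4T^{-\nu}\le T^{-3/q}$. Since $S\Psi^2\le T$, we also have
\[
S'b_-b_+=8S'\Delta^2\beta\le16\,T^{-3\nu/2}\,\frac{S'\Psi^2}T=O\big(T^{-3\nu/2}\log T\big)\le T^{-5/q}.
\]
Lemma~\ref{stream} now shows that the average of $\Pb_v(\mathrm{accept})$ over $v$ is $o(1)$. This contradicts the previous paragraph.
\end{proof}

\subsection{Proof of Corollary~\ref{main}}
\begin{proof}
For the upper bound, use the mode of Theorem~\ref{upper} that corresponds to the smallest term in Equation~\ref{psi}. In buffer mode, take $M=\Theta(S/(d\log T))$ and note that $\Psi\ge1$.

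For the lower bound, first suppose that $s<1$ and $\rho>0$. Then $\Psi\ge T^\varepsilon$ for every sufficiently small $\varepsilon$, and Theorem~\ref{lower} applies. Its instances have $K=2$ and $d=O_\varepsilon(\log T)$. Thus $S\ge Cd^2\log T$ for large $T$, and every factor $\poly(d,K,\log T)$ is $T^{o(1)}$. Taking $\varepsilon$ small enough rules out any smaller exponent.

If $s=1$ or $\rho=0$, the stated exponent is $1/2$. The classical $\Omega(\sqrt T)$ lower bound for two Bernoulli arms with means $1/2$ and $1/2+\Theta(T^{-1/2})$ holds for all algorithms \citep{auer}. These instances are realized by $\mu_\kappa$ with two fixed orthonormal contexts.
\end{proof}

\end{document}
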